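# Optimal Dimension Dependence for Convex Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation replications are needed to minimize an $L^\natural$-convex function on $\{1,\dots,N\}^d$. At a fixed confidence level, Zhang, Zheng and Lavaei (2020a) proved an upper bound cubic in $d$ and a lower bound linear in $d$, and asked for matching bounds. We show that the correct exponent is two. Up to logarithmic factors and a term of lower order in the precision, our algorithm finds an $\epsilon$-optimal solution with $Nd^2\sigma^2/\epsilon^2$ replications, where $\sigma$ is the noise level. With an indifference zone parameter $c$, it finds the optimal solution with $d^2\sigma^2/c^2$ replications for every $N$, and we prove a matching lower bound. The algorithm estimates no curvature. It uses its own trajectory to decide how much each difference of two decision variables can be perturbed.

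**Key words:** discrete optimization via simulation, discrete convex functions, simulation costs, indifference zone, Gaussian comparison

## 1. Introduction

Decisions such as dock allocations and inventory levels are integer-valued, have many components, and often must be evaluated by stochastic simulation. In several such models the expected performance is $L^\natural$-convex, possibly after a linear change of variables (Zipkin 2008, Freund et al. 2017). Zhang et al. (2020a) showed that this structure makes the simulation cost polynomial in the dimension $d$ and the scale $N$.

The degree of this polynomial was left open. Their upper bound has a term of order $d^2N^2\epsilon^{-2}\log(1/\delta)$, where $\delta$ is the failing probability. It also has a term of order $d^3N^2\epsilon^{-2}$, which dominates unless $\delta$ is exponentially small in $d$. Their lower bound is of order $d\epsilon^{-2}\log(1/\delta)$.

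The cubic term comes from estimating the $d$ components of a subgradient separately. Perturbing all variables at once shares each replication among the components, but a large perturbation biases the objective and a small one is lost in the noise. We show that discrete convexity provides a way to choose the perturbation.

### 1.1 Main Results and Contributions

We consider the probability of good selection (PGS) guarantee and the probability of correct selection with indifference zone (PCS-IZ) guarantee. Table 1 summarizes the results.

**Table 1.** Simulation costs for fixed $\delta$ and $\sigma$. Logarithmic factors and terms involving the Lipschitz constant are omitted.

| | PGS | PCS-IZ |
|---|---|---|
| Upper bound, Zhang et al. (2020a) | $d^3N^2\epsilon^{-2}$ | $d^3c^{-2}$ |
| Upper bound, from Fokkema et al. (2024) | $d^3\epsilon^{-2}$ | $d^3c^{-2}$ |
| Lower bound, Zhang et al. (2020a) | $d\epsilon^{-2}$ | $dc^{-2}$ |
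| Lower bound, Ito (2019) | $d^2\epsilon^{-2}$ | |
| **Upper bound, Theorems 3 and 4** | $d^2N\epsilon^{-2}$ | $d^2c^{-2}$ |
| **Lower bound, Theorem 5** | $d^2\epsilon^{-2}$ | $d^2c^{-2}$ |

For PCS-IZ the bounds match for all $d$ and $N$. For PGS they match in $d$ and $\epsilon$, but a factor $N$ remains. We do not determine whether that factor is necessary, and we do not optimize the dependence on $\delta$.

The upper bounds rest on three ingredients.

1. Each difference $x_i-x_j$ can be perturbed by nearly its average displacement over earlier iterates, at a bias comparable to their average optimality gap (Theorem 1).
2. On the lattice, a perturbation of size $r$ yields a gradient estimator with variance of order $1/r$, in place of the usual $1/r^2$ (Lemma 3).
3. An adaptive regularizer makes the resulting variances sum to $\tilde O(d)$ along the trajectory (Lemma 4).

### 1.2 Literature Review

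Zhang et al. (2020b) developed localization methods for the same problem, with costs at least cubic in $d$. For $N=2$ the problem is noisy submodular minimization. Hazan and Kale (2012) studied its bandit version, and Ito (2019) obtained bounds corresponding to costs between $d^2\epsilon^{-2}$ and $d^3\epsilon^{-2}$.

Convex bandit methods apply through the Lovász extension. One-point gradient estimation goes back to Flaxman et al. (2005). The regret bounds of Fokkema et al. (2024) and Bakhtiari et al. (2026) give cubic costs, and a recent preprint (arXiv:2612.49284) announces a subcubic bound. The lower bound of Rajaraman and Han (2026) shows that regret bounds for general convex problems cannot give an exponent below $8/3$.

Several of our tools are borrowed. Lemma 2 is the interpolation proof of the Sudakov–Fernique inequality (Kahane 1986, Chatterjee 2005); Adamczyk et al. (2026) use Gaussian comparison for another question on submodular functions. Theorem 1 was suggested by the bound of Razborov (1992) on submodular complexity measures, and its proof uses the Cauchy projections of Indyk (2006). We also use ball growing (Awerbuch 1985), a regularizer similar to that of Ghai et al. (2020), and a telescoping argument familiar from adaptive gradient methods (Duchi et al. 2011). The lower bound hides a set in a truncated rank function, following Svitkina and Fleischer (2011).

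### 1.3 Notation

Let $[N]:=\{1,\dots,N\}$, $V:=\{0,1,\dots,d\}$ and $n:=d+1$. For $x\in\mathbb R^V$ we write $x_{ij}:=x_i-x_j$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and rounding is componentwise. Standard deviation is denoted by $\mathrm{sd}$. The notation $O(\cdot)$ hides absolute constants, while $\tilde O(\cdot)$ and $\tilde\Theta(\cdot)$ also hide powers of the logarithm $\Lambda$ defined below.

## 2. Model and Framework

The objective is $f(x)=\mathbb E[F(x,\xi_x)]$ on $\mathcal X=[N]^d$, where $N\ge2$, and its minimum is $f^*$. A replication at $x$ returns an independent copy of $F(x,\xi_x)$. The assumptions are those of Zhang et al. (2020a).

**Assumption 1.** Each $F(x,\xi_x)-f(x)$ is sub-Gaussian with known parameter $\sigma^2$.

**Assumption 2.** The function $f$ is $L^\natural$-convex, that is,
$$f(x)+f(y)\ge f(\lceil (x+y)/2\rceil)+f(\lfloor (x+y)/2\rfloor),\qquad\forall x,y\in\mathcal X.$$

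**Assumption 3.** A constant $L$ is known such that $|f(x)-f(y)|\le L$ whenever $\|x-y\|_\infty\le1$.

### 2.1 Optimality Guarantees and Simulation Costs

The $(\epsilon,\delta)$-PGS guarantee requires the output $x$ to satisfy $f(x)\le f^*+\epsilon$ with probability at least $1-\delta$. The $(c,\delta)$-PCS-IZ guarantee concerns models with a unique minimizer in which every other value is at least $f^*+c$. It requires returning the minimizer with probability at least $1-\delta$. The simulation cost is the number of replications.

We take $\delta\le1/4$ and, increasing $L$ if necessary, $L\ge\epsilon$. Define
$$\mathsf P:=\frac{nN(L+\sigma)}{\epsilon},\qquad \Lambda:=C_0\ln\mathsf P,\qquad \Gamma:=\frac{\sigma^2}{\epsilon^2}+N\Big(\frac L\epsilon\Big)^{3/2},$$
$$M:=LN,\qquad q:=\lceil\log_2n\rceil+1,\qquad r_0:=\frac{\epsilon}{L\Lambda},$$
where $C_0$ is a sufficiently large absolute constant.

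A quantity is called *negligible* if it is at most $\epsilon(\mathsf P\Lambda)^Ce^{-\Lambda/8}$ for an absolute constant $C$ independent of $C_0$. The choice of $C_0$ makes every negligible quantity below smaller than $\epsilon/1000$. It also makes every fixed multiple of $\ln(\mathsf P\Lambda)$ that occurs below smaller than $\Lambda$.

### 2.2 The Convex Extension

The algorithm works in epochs, each starting at a feasible point. We translate $\mathcal X$ so that this point is $0$ and append a coordinate $x_0=0$. Let $\mathcal C\subset\mathbb R^V$ be the convex hull of the resulting set.

With $\Pi$ the projection onto the box, extend $f$ to $\mathbb Z^d$ by
$$f^+(z):=f(\Pi z)+L\|z-\Pi z\|_1.\tag{1}$$
For $z\in\mathbb Z^V$ and $x\in\mathbb R^V$, define
$$G(z):=f^+(z_1-z_0,\dots,z_d-z_0)-f^*,\qquad g(x):=\int_0^1G(\lfloor x+\tau\mathbf 1\rfloor)\,d\tau .$$
Thus $g$ is the Lovász extension of the optimality gap. The algorithm will simulate only feasible points.

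**Lemma 1.** *The function $f^+$ is $L^\natural$-convex. The function $g$ is nonnegative, convex, Lipschitz, submodular and invariant under adding multiples of $\mathbf 1$. Moreover, $g\le M$ on $\mathcal C$, and $g(x)\le M+2nL\|x\|_\infty$ everywhere.*

All proofs are given in the supplementary material.

## 3. Gaussian Smoothing and Gradient Estimation

### 3.1 Choosing the Perturbation

The effect of Gaussian smoothing on $g$ is monotone in the variances of the pairwise differences.

**Lemma 2.** *Let $Z,Z'$ be centered Gaussian vectors with $\mathrm{sd}(Z_{ij})\le\mathrm{sd}(Z'_{ij})$ for all $i,j\in V$. Then $\mathbb Eg(x+Z)\le\mathbb Eg(x+Z')$ for every $x$.*

The vector $Z'$ may have very low rank while $Z$ has full rank. Hence a few directions along which $g$ is small can justify a perturbation in all directions.

**Theorem 1.** *Let $y^1,\dots,y^J\in\mathcal C$, with $J\le(\mathsf P\Lambda)^{30}$, have weights $\nu_s\ge0$ of total at most one. Define*
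$$m:=\frac12\sum_s\nu_sy^s,\qquad \rho_{ij}:=\sum_s\nu_s|y^s_{ij}|.$$

*(i) If $|z_{ij}|\le\rho_{ij}/2$ for all $i,j$, then $m+z\in\mathcal C+\mathbb R\mathbf 1$.*

*(ii) If $Z$ is centered Gaussian and $\mathrm{sd}(Z_{ij})\le\rho_{ij}/\Lambda^3$ for all $i,j$, then*
$$\mathbb Eg(m+Z)\le g(0)+\sum_s\nu_sg(y^s)+\epsilon .$$

### 3.2 A Localized Gradient Estimator

The estimator takes a point $y\in\mathcal C$, a metric $\varrho$ on $V$, and a Euclidean norm $\|\cdot\|$ on $\mathbb R^V/\mathbb R\mathbf 1$ with dual norm $\|\cdot\|_*$. We require
$$\max\{r_0,|y_{ij}|\}\le\varrho_{ij}\le4N,\qquad\forall i\ne j,\tag{2}$$
$$y+z\in\mathcal C+\mathbb R\mathbf 1\quad\text{whenever }|z_{ij}|\le\varrho_{ij}/32\text{ for all }i,j.\tag{3}$$
Its variance will be governed by
$$H:=\sum_{i\in V}h_i,\qquad h_i:=\max_{j\ne i}\frac{\|e_i-e_j\|_*^2}{\varrho_{ij}}.\tag{4}$$

Let $r_*$ be the first number of the form $2^kr_0$ that is at least $4N$, and let $\mathcal R:=\{r_0,2r_0,\dots,r_*/2\}$. Define stochastic matrices on $V$ by
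$$P_r(i,j)\propto(1-\varrho_{ij}/r)_+^{2q}\quad(r\in\mathcal R),\qquad P_{r_*}(i,j):=\mathbb 1\{j=0\}.$$
For $r\in\mathcal R$ and $a=(j,k)\in V^2$, put
$$Q_r(i,a):=P_r(i,j)P_{2r}(i,k),\qquad \mu_{r,a}:=\sum_iQ_r(i,a).$$
We discard the indices with $\mu_{r,a}=0$. For the others, with $\kappa:=\Lambda^{-6}$, define
$$b_{r,a}:=\frac{\kappa r}{\sqrt{\mu_{r,a}}}\,Q_r(\cdot,a),\qquad \ell_{r,a}:=\frac{\sqrt{\mu_{r,a}}}{\kappa r}\,(e_j-e_k).$$
The vector $b_{r,a}$ moves only coordinates close to $j$. It therefore affects the rounded point only for a short interval of rounding thresholds, and the estimator ignores it outside that interval.

**Algorithm 1: Localized gradient estimator**

1. Draw independent standard Gaussians $\zeta_{r,a}$. Set $Z^r:=\sum_a\zeta_{r,a}b_{r,a}$ and $Z:=\sum_rZ^r$.
2. For $a=(j,k)$ and $\tau\in[0,1]$, define
$$I_{r,a}(\tau):=\mathbb 1\{\mathrm{dist}(y_j+Z_j-Z^r_j+\tau,\mathbb Z)\le3r\},\qquad W(\tau):=\sum_{r,a}I_{r,a}(\tau)\zeta_{r,a}\ell_{r,a}.$$
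Set $S:=\int_0^1\|W(\tau)\|_*^2\,d\tau$.
3. Return $\hat g=0$ unless the following event $\mathcal E$ holds: $S\le\Lambda^{15}H$ and, for all indices,
$$|\zeta_{r,a}|\le\Lambda,\quad |Z_i^r|\le r/3,\quad |(Z-Z^r)_{ij}|\le\varrho_{ij},\quad |Z_{ij}|\le\varrho_{ij}/32.$$
4. Draw $\tau$ with density $p(\tau):=\frac12+\|W(\tau)\|_*^2/(2S)$, taking $p\equiv1$ if $S=0$. Set $R:=\lfloor y+Z+\tau\mathbf 1\rfloor$.
5. Simulate once at $R-R_0\mathbf 1$ and once at $0$. Let $Y$ be the first output minus the second.
6. Return $\hat g:=YW(\tau)/p(\tau)$ if $|Y|\le M+\Lambda\sigma$, and $\hat g:=0$ otherwise.

The point in Step 5 is feasible by (3), because $R_i-R_0$ is the floor or the ceiling of $(y+Z)_{i0}$.

**Lemma 3.** *Suppose that (2) and (3) hold, and let $\Phi(x):=\mathbb Eg(x+Z)$. Then:*

*(i) $\mathrm{sd}(Z_{ij})\le\varrho_{ij}/\Lambda^4$ for all $i,j$.*

*(ii) $\|\mathbb E\hat g-\nabla\Phi(y)\|_1$ is negligible.*

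*(iii) $\|\hat g\|_*^2\le4\Lambda^{15}H(M+\Lambda\sigma)^2$ almost surely.*

*(iv) $\mathbb E\|\hat g\|_*^2\le2\Lambda^{15}H\,[\,2\sigma^2+M\Phi(y)+Mg(0)\,]$.*

## 4. Simulation-optimization Algorithms and Expected Simulation Costs

To treat both guarantees together, suppose that a number $D\in[1,N]$ is known such that every $x\in\mathcal X$ has a minimizer $u$ with
$$\|x-u\|_\infty\le D\Big(1+\frac{f(x)-f^*}{\epsilon}\Big).\tag{5}$$
The choice $D=N$ is always valid.

An epoch maintains a weighted list of points. Choose signs $s_i$ such that $s_ie_i\in\mathcal C$ for $i\in[d]$. The list starts with $q$ *seed points*, each of weight $r_0$. The $i$-th coordinate of the $k$-th seed point is $s_i$ times the $k$-th binary digit of $i$.

At iteration $t$, with sums over the points $y^s$ and weights $\nu_s$ listed so far, let
$$\bar y^t:=\sum_s\nu_sy^s,\qquad \rho^t_{ij}:=\sum_s\nu_s|y^s_{ij}|,\qquad B^t(i,r):=\{j:\rho^t_{ij}\le r\}.$$
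The metric $\rho^t$ is nondecreasing in $t$. The seed points give $\rho^t_{ij}\ge r_0$ for $i\neq j$. The total weight will never exceed one, so $\rho^t_{ij}\le2N$.

Let $\mathcal S:=\{r_0(1+1/q)^k:k\ge0\}\cap[0,16qN]$. For ordered pairs $i\ne j$, define
$$w^t_{ij}:=\sum_{r\in\mathcal S}\ \max_{1\le s\le t}\frac{\mathbb 1\{j\in B^s(i,r)\}}{|B^s(i,r)|}.$$
The regularizer is
$$\phi_t(x):=\sum_{i\ne j}w^t_{ij}\varphi(x_{ij}),\qquad \varphi(z):=(|z|+r_0)\ln(1+|z|/r_0)-|z|.$$
We have $\varphi''(z)=1/(r_0+|z|)$ and $0\le\varphi(z)\le|z|\ln(1+|z|/r_0)$. Finally, set
$$\eta:=\frac{nD\Lambda^5}{\epsilon},\qquad \alpha:=\frac1{nD\Gamma\Lambda^{22}}.$$

**Algorithm 2: One epoch of adaptive dual averaging**

For $t=1,2,\dots$, until $\nu_1+\dots+\nu_t=1/2$:

1. Compute $x^t:=\arg\min_{x\in\mathcal C}\{\phi_t(x)+\eta\sum_{s=1}^{t-1}\nu_s\langle\hat g^s,x\rangle\}$.
2. Set $y^t:=(28x^t+\bar y^t)/31$ and $\varrho^t_{ij}:=\rho^t_{ij}+|y^t_{ij}|$.
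3. Set $\|v\|_t^2:=\sum_{i\ne j}w^t_{ij}v_{ij}^2/\varrho^t_{ij}$ and $A_t:=\sum_{i\ne j}w^t_{ij}\varrho^t_{ij}/\rho^t_{ij}$.
4. Obtain $\hat g^t$ from Algorithm 1 with input $(y^t,\varrho^t,\|\cdot\|_t)$.
5. Append $y^t$ to the list with weight $\nu_t:=\min\{\alpha/A_t,\ \frac12-\sum_{s=1}^{t-1}\nu_s\}$.

Return $\hat x:=\lfloor2\sum_{t\ge1}\nu_ty^t+\tau\mathbf 1\rfloor$, with $\tau$ uniform on $[0,1)$.

An iteration uses at most two replications, one smooth convex minimization over a box, and polynomially many other operations. Let $H_t$ denote the quantity (4) at iteration $t$.

**Lemma 4.** *Along every trajectory of Algorithm 2:*

*(i) $w^t_{ij}\ge1/n$ and $\sum_{i\ne j}w^t_{ij}\le n\Lambda^3$.*

*(ii) $H_t\le\Lambda A_t$.*

*(iii) $\sum_{t\ge1}\nu_tA_t\le n\Lambda^4$. Hence there are at most $1+n^2D\Gamma\Lambda^{26}$ iterations.*

Each epoch contracts the expected optimality gap.

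**Theorem 2.** *Suppose that Assumptions 1–3 and (5) hold. Started at $x\in\mathcal X$, Algorithm 2 returns a feasible point $\hat x$ with*
$$\mathbb E[f(\hat x)]-f^*\le\tfrac14\,(f(x)-f^*+\epsilon).$$

Repeating epochs and comparing independent runs gives the main results.

**Theorem 3.** *Suppose that Assumptions 1–3 and (5) hold. There is an $(\epsilon,\delta)$-PGS algorithm whose simulation cost is almost surely*
$$O\left[Dd^2\Big(\frac{\sigma^2}{\epsilon^2}+N\Big(\frac L\epsilon\Big)^{3/2}\Big)\Lambda^{27}\log\frac1\delta+\frac{\sigma^2}{\epsilon^2}\log^2\frac1\delta\right].$$
*In particular, this bound holds with $D=N$ under Assumptions 1–3 alone.*

**Theorem 4.** *Suppose that Assumptions 1–3 hold and the indifference zone parameter is $c$. Then (5) holds with $\epsilon=c/2$ and $D=1$. With these values, the algorithm of Theorem 3 satisfies the $(c,\delta)$-PCS-IZ guarantee. For fixed $\delta$, its cost is*
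$$\tilde O\big(d^2\sigma^2c^{-2}+d^2N(L/c)^{3/2}\big).$$

In both theorems, $L$ enters the leading term only through $\Lambda$.

## 5. Lower Bound on Expected Simulation Cost

A linear objective with coefficients $\pm\epsilon/d$ is hard for PGS, but its indifference zone is only $\epsilon/d$. We widen the indifference zone by adding a submodular term that an algorithm is unlikely to notice.

**Theorem 5.** *Let $d$ exceed an absolute constant, let $k:=\lceil3\log_2d\rceil$, and suppose that $L\ge18(d+1)kc$. For every $N\ge2$ and $\delta\le1/4$, every $(c,\delta)$-PCS-IZ algorithm has expected simulation cost at least*
$$\frac{d^2\sigma^2}{2^{14}k^6c^2}$$
*on some model satisfying Assumptions 1–3. The same holds for $(\epsilon,\delta)$-PGS algorithms with $c=2\epsilon$.*

Consequently, for fixed $\delta$, the optimal PCS-IZ cost is $\tilde\Theta(d^2\sigma^2/c^2)$ whenever
$$c\le\min\Big\{\frac{L}{18(d+1)k},\ \frac{\sigma^4}{N^2L^3}\Big\}.$$
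Under the same condition on $2\epsilon$, the optimal PGS cost for fixed $N$ is $\tilde\Theta(d^2\sigma^2/\epsilon^2)$.

## 6. Conclusion

At fixed confidence and high precision, the simulation cost of $L^\natural$-convex minimization is quadratic in the dimension up to logarithmic factors. This holds for every scale under PCS-IZ and for every fixed scale under PGS. Whether the factor $N$ in the PGS bound can be removed remains open. The logarithmic factors in our analysis are large, and we make no claim about practical performance with the stated parameters.

# Supplementary Material: Proofs of Statements

## EC.1. Proofs in Section 2

**Proof of Lemma 1.** For $y\in\mathcal X$ we have $\|z-y\|_1=\|z-\Pi z\|_1+\|\Pi z-y\|_1$. Assumption 3 therefore gives
$$f^+(z)=\min_{y\in\mathcal X}\{f(y)+L\|z-y\|_1\}.$$
A convex function of the difference of two variables is $L^\natural$-convex. Hence the function in braces satisfies the midpoint inequality jointly in $(z,y)$, and minimizing over $y$ preserves that inequality.

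We use two standard facts (Murota 2003, Chapter 7). If $f^+$ is $L^\natural$-convex, then $z\mapsto f^+(z_1-z_0,\dots,z_d-z_0)$ is submodular on $\mathbb Z^V$, and the piecewise Lovász extension of $f^+$ is convex.

The integrand defining $g$ has period one in $\tau$, which gives the invariance. On $\{x_0=0\}$, the function $g$ is the piecewise Lovász extension of $f^+-f^*$, so $g$ is convex. Rounding commutes with componentwise maxima and minima, so $g$ is submodular. The Lipschitz property and the bounds follow from (1) and from $0\le f-f^*\le M$. ∎

## EC.2. Proofs in Section 3

### EC.2.1 Proof of Lemma 2

By mollification we may assume that $g$ is smooth with bounded derivatives. Its Hessian has nonpositive off-diagonal entries by submodularity, and zero row sums by invariance. Take $Z,Z'$ independent and let $X_s:=x+\sqrt{1-s}\,Z+\sqrt s\,Z'$. Gaussian integration by parts and the zero row sums give
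$$\frac{d}{ds}\mathbb Eg(X_s)=-\frac14\sum_{i\ne j}\big[\mathrm{Var}(Z'_{ij})-\mathrm{Var}(Z_{ij})\big]\,\mathbb E[\partial_i\partial_jg(X_s)]\ge0.\qquad∎$$

### EC.2.2 Proof of Theorem 1

(i) The number $m_i+z_{i0}$ lies between $\sum_s\nu_s\min\{y^s_i,0\}$ and $\sum_s\nu_s\max\{y^s_i,0\}$. Both belong to the range of the $i$-th coordinate on $\mathcal C$.

(ii) **Step 1: a few vectors that dominate the metric.** Put $k:=2q$ and $K:=\Lambda^2/4$. Let $\gamma_{sl}$, for $s\in[J]$ and $l\in[k]$, be independent standard Cauchy variables. Define
$$p^l:=\sum_s\nu_s\gamma_{sl}y^s,\qquad \bar\gamma_s:=\sum_l|\gamma_{sl}|.$$
Let $\mathcal G$ be the event that the following three conditions hold:

- (a) $|\gamma_{sl}|\le4kJ$ for all $s,l$;
- (b) $\max_l|p^l_{ij}|\ge\rho_{ij}$ for all $i,j$;
- (c) $\sum_s\nu_s\bar\gamma_s\le K$.

Condition (a) fails with probability at most $1/4$ by a union bound. Each $p^l_{ij}$ is distributed as $\rho_{ij}$ times a standard Cauchy variable, so (b) fails with probability at most $n^22^{-k}\le1/4$. Moreover,
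$$\mathbb E[\bar\gamma_s\mathbb 1_{(a)}]\le\frac k\pi\ln(1+16k^2J^2)\le\frac K4.$$
By Markov's inequality, the probability that (a) holds and (c) fails is at most $1/4$. Thus $\mathbb P(\mathcal G)\ge1/4$, and $\theta_s:=\mathbb E[\bar\gamma_s\mid\mathcal G]/K$ lies in $[0,1]$.

**Step 2: comparison with a Gaussian of low rank.** Fix an outcome in $\mathcal G$. With independent standard Gaussians $\zeta_l$, set
$$m':=\frac1{2K}\sum_s\nu_s\bar\gamma_sy^s,\qquad Z':=\frac1{2K\Lambda}\sum_l\zeta_lp^l.$$
By (b), $\mathrm{sd}(Z'_{ij})\ge2\rho_{ij}/\Lambda^3\ge\mathrm{sd}(2Z_{ij})$.

If $\max_l|\zeta_l|\le\Lambda$, then $m'+Z'=\sum_s\beta_sy^s$ with $0\le\beta_s\le\nu_s\bar\gamma_s/K$. By (c), this is a convex combination of $0$ and the points $y^s$. The complementary event contributes a negligible amount to $\mathbb Eg(m'+Z')$, by Lemma 1 and the bound $\|m'+Z'\|_\infty\le N(1+\max_l|\zeta_l|)$. Lemma 2 now gives
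$$\mathbb Eg(m'+2Z)\le\mathbb Eg(m'+Z')\le g(0)+\sum_s\frac{\nu_s\bar\gamma_s}{K}g(y^s)+\epsilon.$$

**Step 3: recentering.** Average conditionally on $\mathcal G$, and let $m'':=\frac12\sum_s\nu_s\theta_sy^s$. Jensen's inequality yields
$$\mathbb Eg(m''+2Z)\le g(0)+\sum_s\nu_sg(y^s)+\epsilon.$$
The same bound holds for $g(2m-m'')$, because $2m-m''=\sum_s\nu_s(1-\theta_s/2)y^s$. Since $m+Z$ is the midpoint of $m''+2Z$ and $2m-m''$, convexity completes the proof. ∎

### EC.2.3 Proof of Lemma 3

**Step 1: proof of (i).** Fix $r\in\mathcal R$, and let $v^i\in\mathbb R^V$ have entries $(1-\varrho_{ik}/r)_+^q$. Then $\|v^i\|_2\ge1$ and $\sqrt{P_r(i,\cdot)}=v^i/\|v^i\|_2$. The mean value theorem and the inequality $t^{q-1}\le2t^q+2^{1-q}$ on $[0,1]$ give
$$\|v^i-v^j\|_2\le\frac{q\varrho_{ij}}r\big(2\|v^i\|_2+2\|v^j\|_2+1\big).$$
For nonzero vectors $v,v'$, the distance between their normalizations is at most $2\|v-v'\|_2/\max\{\|v\|_2,\|v'\|_2\}$. Therefore
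$$\big\|\sqrt{P_r(i,\cdot)}-\sqrt{P_r(j,\cdot)}\big\|_2\le10q\varrho_{ij}/r.$$
This is also true for $r=r_*$, where the left side vanishes.

The vector $\sqrt{Q_r(i,\cdot)}$ is a tensor product of two unit vectors, so the corresponding distance for $Q_r$ is at most $15q\varrho_{ij}/r$. For $i\neq j$ we have $\mu_{r,a}\ge Q_r(i,a)+Q_r(j,a)$, and hence
$$\mathrm{Var}(Z^r_{ij})=\kappa^2r^2\sum_a\frac{(Q_r(i,a)-Q_r(j,a))^2}{\mu_{r,a}}\le2\kappa^2r^2\big\|\sqrt{Q_r(i,\cdot)}-\sqrt{Q_r(j,\cdot)}\big\|_2^2\le450q^2\kappa^2\varrho_{ij}^2.$$
Summing over the scales proves (i), and the same bound for $Z-Z^r$. Since $\mu_{r,a}\ge Q_r(i,a)$, we also have $\mathrm{sd}(Z^r_i)\le\kappa r$ and $\|b_{r,a}\|_\infty\le\kappa r$.

**Step 2: the probability of $\mathcal E$.** If $Q_r(i,(j,k))>0$, then $\varrho_{ij}\le r$ and $\varrho_{ik}\le2r$. In that case
$$\|e_j-e_k\|_*^2\le2\|e_i-e_j\|_*^2+2\|e_i-e_k\|_*^2\le6rh_i.$$
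It follows that $\sum_a\|\ell_{r,a}\|_*^2\le6H/(\kappa^2r)$.

Let $W^r$ be the part of $W$ at scale $r$, and let $S_r:=\int_0^1\|W^r(\tau)\|_*^2d\tau$. Condition on the Gaussians at all other scales. The indicators $I_{r,a}$ are then fixed, and $\int_0^1I_{r,a}\le6r$. Thus $S_r$ is a positive semidefinite Gaussian quadratic form with mean at most $36H/\kappa^2$.

Any such nonzero form $X$ satisfies $\mathbb E\exp(X/(4\mathbb EX))\le\sqrt2$, by diagonalization and Jensen's inequality. Outside an event of probability $\sqrt2|\mathcal R|e^{-\Lambda/4}$, we obtain
$$S\le|\mathcal R|\sum_rS_r\le36|\mathcal R|^2\Lambda^{13}H\le\Lambda^{15}H.$$
Gaussian tail bounds and Step 1 handle the other conditions in $\mathcal E$. Therefore $\mathbb P(\mathcal E^c)\le(\mathsf P\Lambda)^Ce^{-\Lambda/4}$.

**Step 3: proof of (ii).** By (2), $P_{r_0}$ is the identity. Hence, for every $v$,
$$v-v_0\mathbf 1=\sum_r(P_r-P_{2r})v=\sum_{r,a}\langle\ell_{r,a},v\rangle\,b_{r,a}.$$
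In particular, $Z$ is nondegenerate modulo $\mathbf 1$, so $\Phi$ is smooth. The derivative of $\Phi$ along $b_{r,a}$ is $\mathbb E[\zeta_{r,a}g(y+Z)]$. Writing $R(\tau):=\lfloor y+Z+\tau\mathbf 1\rfloor$, we get
$$\nabla\Phi(y)=\sum_{r,a}\ell_{r,a}\int_0^1\mathbb E[\zeta_{r,a}G(R(\tau))]\,d\tau.\tag{EC.1}$$

Fix $r$, $a=(j,k)$ and $\tau$. Let $R'(\tau)$ be obtained by reversing the sign of $\zeta_{r,a}$. The indicator $I_{r,a}$ does not involve $\zeta_{r,a}$, so symmetry gives
$$\mathbb E[\zeta_{r,a}(1-I_{r,a})G(R)]=\tfrac12\,\mathbb E[\zeta_{r,a}(1-I_{r,a})(G(R)-G(R'))].\tag{EC.2}$$
The reversal affects only coordinates $i$ with $\varrho_{ij}<r$. On $\mathcal E$, it changes $Z^r_i$ by at most $2\Lambda\kappa r\le r/3$. Both before and after the reversal, such a coordinate satisfies
$$\big|(y_i+Z_i)-(y_j+Z_j-Z^r_j)\big|\le|y_{ij}|+|(Z-Z^r)_{ij}|+|Z^r_i|<3r.$$
If $I_{r,a}=0$, it follows that $R=R'$. Thus the integrand on the right of (EC.2) vanishes on $\mathcal E$.

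The number of indices and the norms $\|\ell_{r,a}\|_1$ are polynomial in $\mathsf P\Lambda$. So are the fixed moments of $G(R)/\epsilon$ and of the noise divided by $\epsilon$. By Cauchy–Schwarz and Step 2, inserting $I_{r,a}$ into (EC.1) causes a negligible error. Since $\mathbb EW(\tau)=0$, the vector
$$\mathbb E\int_0^1[G(R(\tau))-G(0)]\,W(\tau)\,d\tau$$
differs negligibly from $\nabla\Phi(y)$.

This vector differs from $\mathbb E\hat g$ only through the cutoffs in Steps 3 and 6 of Algorithm 1. On $\mathcal E$ we have $|G(R)-G(0)|\le M$, so the second cutoff has conditional probability at most $2e^{-\Lambda^2/4}$. Since $p\ge1/2$, Cauchy–Schwarz shows that both cutoffs have negligible effect.

**Step 4: proof of (iii) and (iv).** By construction, $\|W\|_*^2\le2Sp$ and $p\ge1/2$. Hence, on $\mathcal E$,
$$\|\hat g\|_*^2\le2SY^2/p(\tau)\le4SY^2.$$
Together with the cutoffs, this proves (iii). On $\mathcal E$, both $G(R)$ and $G(0)$ lie in $[0,M]$, so
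$$\mathbb E[Y^2\mid\zeta,\tau]\le2\sigma^2+MG(R(\tau))+Mg(0).$$
Integrating $2SY^2/p(\tau)$ against $p(\tau)d\tau$, and then over $\zeta$, proves (iv). ∎

## EC.3. Proofs in Section 4

### EC.3.1 Proof of Lemma 4

(i) The largest radius in $\mathcal S$ exceeds $2N$, so its balls equal $V$. This gives $w^t_{ij}\ge1/n$.

For fixed $i$ and $r$, the balls $B^s(i,r)$ shrink as $s$ grows. Order the elements of $V$ from the last to leave the ball to the first. Whenever the $k$-th element is in the ball, the ball has at least $k$ elements. The total weight contributed by $(i,r)$ is thus at most $1+\ln n$. Finally, $|\mathcal S|(1+\ln n)\le\Lambda^3$.

(ii) We drop the index $t$. Fix $i\ne j$ and put $\lambda:=1+1/q$. For $r\ge q\rho_{ij}$, the triangle inequality gives
$$B(i,r)\subseteq B(j,\lambda r)\subseteq B(i,\lambda^2r).$$
Start from the first radius in $\mathcal S$ that is at least $q\rho_{ij}$, and multiply it repeatedly by $\lambda^2$. The ball around $i$ cannot double $q$ times. We therefore find $r$ such that $r,\lambda r\in\mathcal S$, $\lambda r\le8q\rho_{ij}$, and $B:=B(i,r)$ satisfies $|B(j,\lambda r)|\le2|B|$.

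For $k\in B$, we have $w_{ik}\ge1/|B|$ if $k\neq i$, and $w_{jk}\ge1/(2|B|)$ if $k\ne j$. Average the identity $v_{ij}=v_{ik}-v_{jk}$ over $k\in B$. With the convention $0/0=0$, Cauchy–Schwarz gives
$$v_{ij}^2\le\Big[\frac1{|B|}\sum_{k\in B}(\varrho_{ik}+\varrho_{jk})\Big]\Big[\frac1{|B|}\sum_{k\in B}\Big(\frac{v_{ik}^2}{\varrho_{ik}}+\frac{v_{jk}^2}{\varrho_{jk}}\Big)\Big].$$
The second factor is at most $2\|v\|^2$.

Let $a_i:=\sum_{k\ne i}w_{ik}\varrho_{ik}/\rho_{ik}$, which is at least $1/2$ by (i). For $k\in B$ we have $\varrho_{jk}\le\varrho_{ij}+\varrho_{ik}$ and $\rho_{ik}\le8q\rho_{ij}$. Hence the first factor is at most $\varrho_{ij}+16q\rho_{ij}a_i$. Since $\rho_{ij}\le\varrho_{ij}$, we conclude that
$$h_i\le2+32qa_i\le36qa_i.$$
Summing over $i$ proves (ii).

(iii) Let $z^t_{ij}:=\nu_t|y^t_{ij}|/\rho^t_{ij}$. From $\nu_tA_t\le\alpha$ and (i), we get $z^t_{ij}\le n\alpha\le1$. Thus
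$$z^t_{ij}\le2\ln(1+z^t_{ij})=2\ln(\rho^{t+1}_{ij}/\rho^t_{ij}).$$
The weights $w^t_{ij}$ are nondecreasing. For any number $T$ of iterations, it follows that
$$\sum_{t=1}^T\nu_tA_t\le\sum_{i\ne j}w^T_{ij}\sum_{t=1}^T(\nu_t+z^t_{ij})\le n\Lambda^3\Big(\frac12+2\ln\frac{2N}{r_0}\Big)\le n\Lambda^4.$$
Every iteration except the last has $\nu_tA_t=\alpha$, so $T\le1+n\Lambda^4/\alpha$. ∎

### EC.3.2 Proof of Theorem 2

The starting point is $0$. Put $\Delta:=g(0)+\epsilon$, and use (5) to choose a minimizer $u$ with $\|u\|_\infty\le D\Delta/\epsilon$. Let $Z_t$ and $\Phi_t$ be the perturbation and the smoothed function at iteration $t$. Let $T$ be the last iteration, and define
$$\Sigma:=\sum_{t=1}^T\nu_t\Phi_t(y^t).$$
Jensen's inequality gives $g(y^t)\le\Phi_t(y^t)$.

**Step 1: the smoothing bias.** By induction, $y^t\in\mathcal C$. Define $m^t:=(\bar y^t+y^t)/4$, so that
$$y^t=\tfrac78x^t+\tfrac18m^t.$$
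Apply Theorem 1 to the points listed before iteration $t$ with their weights halved, together with $y^t$ with weight $1/2$. Lemma 4(iii) bounds the number of these points. Their center is $m^t$ and their metric is $\varrho^t/2$.

Theorem 1(i), applied to $8z$, verifies (3). Condition (2) holds by construction. Hence Lemma 3 applies, and its part (i) shows that $8Z_t$ satisfies the hypothesis of Theorem 1(ii).

The seed points contribute at most $qr_0(g(0)+L)\le\Delta/100$ to $\sum_s\nu_sg(y^s)$. The earlier iterates contribute at most $\Sigma$. Since $g(u)=0$, convexity and Theorem 1(ii) give
$$\Phi_t\big(\tfrac78u+\tfrac18m^t\big)\le\frac18\Big[\Delta+\frac12\Big(\frac{\Delta}{100}+\Sigma\Big)+\frac12\Phi_t(y^t)\Big].$$
Convexity of $\Phi_t$ also gives
$$\tfrac78\langle\nabla\Phi_t(y^t),x^t-u\rangle\ge\Phi_t(y^t)-\Phi_t\big(\tfrac78u+\tfrac18m^t\big).$$
Multiply by $\nu_t$ and sum, using $\sum_{t=1}^T\nu_t=1/2$. We obtain
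$$\frac78\sum_{t=1}^T\nu_t\langle\nabla\Phi_t(y^t),x^t-u\rangle\ge0.9\,\Sigma-0.07\,\Delta.\tag{EC.3}$$

**Step 2: stability of the update.** Let $J_t$ be the function minimized by $x^t$, and put $\ell^t:=\eta\nu_t\hat g^t$. We claim that, whenever $x^t+v\in\mathcal C$,
$$J_t(x^t+v)-J_t(x^t)+\langle\ell^t,v\rangle\ge-2\|\ell^t\|_{t,*}^2.\tag{EC.4}$$

First suppose that $\|v\|_t^2\le r_0/H_t$. Then $v_{ij}^2\le H_t\varrho^t_{ij}\|v\|_t^2\le(\varrho^t_{ij})^2$. The identity $28x^t=31y^t-\bar y^t$ gives $|x^t_{ij}|\le2\varrho^t_{ij}$. Hence $\varphi''\ge1/(4\varrho^t_{ij})$ between $x^t_{ij}$ and $x^t_{ij}+v_{ij}$. By first-order optimality of $x^t$, the left side of (EC.4) is at least
$$\tfrac18\|v\|_t^2-\|\ell^t\|_{t,*}\|v\|_t.\tag{EC.5}$$
This proves the claim for such $v$.

The definition of $\Gamma$ implies $\max\{M,\sigma\}\le\Gamma\epsilon\sqrt{\epsilon/L}$. Lemma 4(ii) gives
$$\eta\nu_tH_t\le\Lambda\eta\alpha=\frac1{\Lambda^{16}\Gamma\epsilon}.\tag{EC.6}$$
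Together with Lemma 3(iii), these bounds yield
$$64H_t\|\ell^t\|_{t,*}^2\le\frac{256(M+\Lambda\sigma)^2}{\Lambda^{17}\Gamma^2\epsilon^2}\le\frac{1024\,\epsilon}{\Lambda^{15}L}\le r_0.$$
Thus (EC.5) is nonnegative when $\|v\|_t^2=r_0/H_t$. The left side of (EC.4) is convex and vanishes at $v=0$, so it is nonnegative for all larger feasible $v$. This proves (EC.4).

**Step 3: the optimization error.** Since $\phi_{t+1}\ge\phi_t$, we have $J_{t+1}\ge J_t+\langle\ell^t,\cdot\rangle$. Also $\min_{\mathcal C}J_1=0$. Telescoping (EC.4) therefore gives
$$\sum_{t=1}^T\langle\ell^t,x^t-u\rangle\le\phi_T(u)+2\sum_{t=1}^T\|\ell^t\|_{t,*}^2.\tag{EC.7}$$
By Lemma 4(i),
$$\phi_T(u)\le2n\Lambda^3\|u\|_\infty\ln(1+2N/r_0)\le n\Lambda^4\|u\|_\infty\le\eta\Delta/\Lambda.$$

The quantities $x^t$, $y^t$, $\nu_t$ and $\|\cdot\|_t$ are determined before $\hat g^t$ is drawn, and $T$ is bounded. Let $\mathbb E_t$ denote expectation given this history. We use Lemma 3(iv), (EC.6), and the bounds $\sigma^2\le\Gamma\epsilon^2$ and $M\le\Gamma\epsilon$. They give
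$$\frac2\eta\,\mathbb E_t\|\ell^t\|_{t,*}^2\le\frac{4\nu_t}\Lambda\big[2\epsilon+\Phi_t(y^t)+g(0)\big].$$
Divide (EC.7) by $\eta$ and take expectations. By Lemma 3(ii) and $\|x^t-u\|_\infty\le N$, replacing $\hat g^t$ by $\nabla\Phi_t(y^t)$ causes a negligible error. Hence
$$\mathbb E\sum_{t=1}^T\nu_t\langle\nabla\Phi_t(y^t),x^t-u\rangle\le\frac{5\Delta+4\mathbb E\Sigma}{\Lambda}+\frac\epsilon{1000}\le0.01(\Delta+\mathbb E\Sigma).$$
Combining this with (EC.3) gives $\mathbb E\Sigma\le\Delta/8$.

The output is a rounding of a point of $\mathcal C$, so it is feasible. By the definition and convexity of $g$,
$$\mathbb E[f(\hat x)]-f^*=\mathbb Eg\Big(2\sum_{t=1}^T\nu_ty^t\Big)\le2\,\mathbb E\Sigma\le\Delta/4.\qquad∎$$

### EC.3.3 Proof of Theorem 3

Run $\lceil\log_4(6M/\epsilon)\rceil\le\Lambda$ epochs, starting each at the output of the previous one. By Theorem 2, the expected final gap is at most $\epsilon/6+\epsilon/3=\epsilon/2$. By Markov's inequality, the gap is at most $3\epsilon/4$ with probability at least $1/3$. By Lemma 4(iii), this run costs $O(Dd^2\Gamma\Lambda^{27})$ replications.

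Perform $m:=\lceil3\ln(2/\delta)\rceil$ independent runs. With probability at least $1-\delta/2$, some output has gap at most $3\epsilon/4$. Simulate each output $1+\lceil128\sigma^2\epsilon^{-2}\ln(4m/\delta)\rceil$ times, and return the one with the smallest empirical mean. With probability at least $1-\delta/2$, all these means are accurate to $\epsilon/8$. On the intersection of the two events, the returned point has gap at most $\epsilon$. Adding the costs proves the bound. ∎

### EC.3.4 Proof of Theorem 4

Condition (5) follows from the weak sharp minimum property of Zhang et al. (2020a), for which we give a short argument. Let $u$ be the minimizer, let $x\ne u$ be feasible, and put $k:=\|x-u\|_\infty$. The point $u+(x-u)/k$ has a coordinate at distance exactly one from that of $u$, so all its roundings differ from $u$. Consequently,
$$c\le g\big(u+(x-u)/k\big)\le g(x)/k.$$
Thus $\|x-u\|_\infty\le(f(x)-f^*)/c$, which implies (5) with $D=1$ and $\epsilon=c/2$. The only $(c/2)$-optimal point is $u$, so Theorem 3 gives the result. ∎

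## EC.4. Proofs in Section 5

**Proof of Theorem 5.**

**Step 1: the models.** Identify $[2]^d$ with the subsets of $[d]$. For $U,R\subseteq[d]$, define
$$h_U(R):=\min\big\{k,\ \min\{|R\cap U|,k-1\}+|R\setminus U|\big\}=\min\{|R|,k\}-\mathbb 1\{R\subseteq U,\ |R|\ge k\}.$$
This is the rank function of a truncated partition matroid, so it is submodular. With $\lambda:=16kc/d$, let
$$f_U(R):=\lambda|R\triangle U|+c\,h_U(R)+c\,h_{U^c}(R^c).$$
The function $f_U$ is submodular, hence $L^\natural$-convex, and takes values in $[0,18kc]$. The noise is Gaussian with variance $\sigma^2$.

Call $U$ *balanced* if $d/4\le|U|\le3d/4$, and take $d$ large enough that $k\le d/8$. For balanced $U$ we have $f_U(U)=(2k-2)c$. Any $R\ne U$ falls into one of two cases.

- If $|R|\ge k$ and $|R^c|\ge k$, then at most one of the two indicators is nonzero, so $f_U(R)\ge(2k-1)c$.
- Otherwise $|R\triangle U|\ge d/8$, so $f_U(R)\ge2kc$.

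Thus $U$ is the unique minimizer, with indifference zone parameter $c$.

For $N>2$, extend $f_U$ from $[2]^d$ to $[N]^d$ by (1), with $18kc$ in place of $L$. By Lemma 1, the extension is $L^\natural$-convex. It keeps the indifference zone and has Lipschitz constant at most $18(d+1)kc$. A replication at any point is a replication at its projection plus a known constant. It therefore suffices to treat $N=2$.

**Step 2: a reference model.** Define
$$f^0_U(R):=\lambda|R\triangle U|+c\min\{|R|,k\}+c\min\{|R^c|,k\}.$$
Call $R$ *revealing* if $R\subseteq U$ and $|R|\ge k$, or if $R^c\subseteq U^c$ and $|R^c|\ge k$. The functions $f_U$ and $f^0_U$ agree except on revealing sets, where they differ by at most $2c$.

Let $U$ be uniform on all subsets, and let $T:=\lfloor\sigma^2/(16\lambda^2k^4)\rfloor$. Run the algorithm for exactly $T$ replications, truncating or padding as needed. Let $\omega$ be the transcript, including the random seed, and let $p_U(\omega)$ be its density under $f^0_U$. Write $\mathbb P^0$ and $\mathbb P$ for the joint laws of $(U,\omega)$ under $f_U^0$ and $f_U$.

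Fix $A\subseteq[d]$ with $1\le|A|\le k$, so that $|f^0_U-f^0_{U\triangle A}|\le k\lambda$. Under $\mathbb P^0$ and given $U$, the log-likelihood ratio $\ln(p_U/p_{U\triangle A})$ is a sub-Gaussian martingale plus a drift. The martingale has parameter
$$v:=Tk^2\lambda^2/\sigma^2\le1/(16k^2),$$
and the drift is at most $v/2\le1/2$. The log-likelihood ratio therefore exceeds $1$ with probability at most $e^{-2k^2}$.

There are at most $d^k$ such sets $A$. Hence the event
$$\mathcal G:=\{p_U(\omega)\le e\,p_{U\triangle A}(\omega)\text{ for all }A\text{ with }|A|\le k\}$$
has $\mathbb P^0$-probability at least $1-d^{-3}$.

Let $K(\omega)$ be any $k$-element set determined by the transcript. Then
$$\mathbb P^0(K\subseteq U,\ \mathcal G)\le\int2^{-d}\sum_{U\supseteq K(\omega)}e\,2^{-k}\sum_{A\subseteq K(\omega)}p_{U\setminus A}(\omega)\,d\omega=e\,2^{-k}\le e\,d^{-3}.$$
The same bound holds for $K\subseteq U^c$. Apply these bounds to the first $k$ elements of a set and of its complement. It follows that any set determined by the transcript is revealing with $\mathbb P^0$-probability at most $7d^{-3}$. This applies to each simulated set and to the output.

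**Step 3: change of measure.** By the chain rule and $T\le d^2\sigma^2/c^2$,
$$\mathrm{KL}(\mathbb P^0,\mathbb P)\le T\cdot7d^{-3}\cdot\frac{(2c)^2}{2\sigma^2}\le\frac{14}d.$$
A balanced $U$ is itself revealing. By Pinsker's inequality, the $\mathbb P$-probability that $U$ is balanced and is returned within $T$ replications is at most $7d^{-3}+\sqrt{7/d}$.

Suppose that the expected cost were at most $(T+1)/4$ for every balanced $U$. By Markov's inequality and $\delta\le1/4$, that probability would be at least $\frac12\mathbb P(U\text{ is balanced})$. This tends to $1/2$, which is a contradiction for large $d$. Hence some model has expected cost greater than
$$\frac{T+1}4\ge\frac{\sigma^2}{64\lambda^2k^4}=\frac{d^2\sigma^2}{2^{14}k^6c^2}.$$
Finally, an $(\epsilon,\delta)$-PGS algorithm satisfies the $(2\epsilon,\delta)$-PCS-IZ guarantee, which proves the last assertion. ∎
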